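\documentclass[11pt]{article}

\usepackage{geometry,amsmath,amsthm,amssymb}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}{Remark}

\newcommand{\E}{{\rm E}}
\newcommand{\PP}{{\rm P}}
\newcommand{\var}{{\rm var}}
\newcommand{\cov}{{\rm cov}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}

\title{Error bounds and range of validity of the Erd\H{o}s--Tur\'an law\\ for Ewens permutations with a growing parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $L$ be the logarithm of the order of a permutation of $n$ letters drawn from the Ewens measure with parameter $\theta\geq1$.
For fixed $\theta$, the Erd\H{o}s--Tur\'an law states that $L$ is asymptotically normal.
In this paper, $\theta$ may depend on $n$ in any way, and $L$ is standardized by its mean and variance.
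The Kolmogorov distance to the normal law is bounded by a constant multiple of an explicit sum over prime powers, and it tends to zero if and only if this sum does.
For $\theta\leq n/(\log n)^{21/19}$, the exact order of the distance is determined; it is $n^{-1/4}\sqrt{\log n}$ at the transition $\theta\asymp\sqrt n$.
For larger $\theta$, asymptotic normality depends on gaps between primes.
In particular, it holds throughout $\theta\leq n/(\log\log n)^\beta$ for every $\beta>2$ if and only if Cram\'er's conjecture holds in the weak form $p_{k+1}-p_k\leq(\log p_k)^{2+o(1)}$.
\end{abstract}

\section{Introduction}
Consider a random permutation $\Pi$ of $\{1,\ldots,n\}$ with the Ewens distribution
\[ \PP(\Pi=\varpi)=\frac{\theta^{K(\varpi)}}{\theta(\theta+1)\cdots(\theta+n-1)}, \]
where $K(\varpi)$ is the number of cycles of $\varpi$.
The cycle lengths of $\Pi$ form a Ewens partition of $n$; see \cite{ABT} for its role in population genetics and combinatorics.
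Two central limit theorems are classical for this model.
One concerns the length $K$ of the partition.
The other concerns the order of $\Pi$, that is, the least common multiple of the cycle lengths.
The logarithm of the order is
\[ L=\sum_q\Lambda(q)\,\I\{q\text{ divides some cycle length}\}, \]
where $q$ runs over prime powers and $\Lambda(p^k)=\log p$.

Erd\H{o}s and Tur\'an \cite{ET} proved for $\theta=1$, and Arratia and Tavar\'e \cite{AT} for every fixed $\theta$, that
\[ \frac{L-(\theta/2)\log^2n}{\sqrt{(\theta/3)\log^3n}} \]
converges in distribution to the standard normal law.
Barbour and Tavar\'e \cite{BT} obtained the error bound $O(1/\sqrt{\log n})$ after correcting the centering, and Zacharovas \cite{Z} refined the approximation for uniform permutations.
Extensions are known for stick-breaking permutations \cite{GIM} and for cycle weights that depend on the cycle length \cite{SZ1,SZ2}.
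In these works the model parameters do not depend on $n$, and $L$ is compared with the logarithm of the product of the cycle lengths.

For $K$, the case in which $\theta$ grows with $n$ is well understood.
Tsukuda \cite{T} combined the Berry--Esseen theorem with the reverse inequality of Hall and Barbour \cite{HB}.
He showed that the error of the normal approximation is $O(\var(K)^{-1/2})$ when $n^2/\theta\to\infty$, with a matching lower bound except at one limiting value of $n/\theta$, where the skewness changes sign.
The argument uses the fact that $K$ is a sum of independent Bernoulli variables.

The variable $L$ has no such representation.
Moreover, when $\theta$ is a power of $n$, many primes divide several cycle lengths, and the product of the lengths is a poor substitute for the order.
We are not aware of an earlier limit theorem for $L$ with growing $\theta$.
Put $\mu_0=\E[L]$ and $\sigma_0^2=\var(L)$, let $\Phi$ be the standard normal distribution function, and define
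\[ \Delta=\Delta_{n,\theta}=\sup_{t\in\mathbb R}\left|\PP\left(\frac{L-\mu_0}{\sigma_0}\leq t\right)-\Phi(t)\right|. \]
Our aim is to decide, for $\theta\geq1$, when $\Delta$ tends to zero, and to bound it from above and below.

\subsection{Assumptions and asymptotic regimes}\label{ss:ass}
Throughout, $n\geq2$ and $\theta\geq1$.
Limits are taken along sequences of pairs $(n,\theta)$ with $n\to\infty$, and no monotonicity is assumed.
The letter $p$ denotes a prime, $p_k$ the $k$th prime, and $q$ a prime power.
We write $a\lesssim b$ for $a=O(b)$.

The behavior of $L$ is described by three regimes:
\begin{itemize}
\item Case A: $\theta^2/n\to0$
\item Case B: $\theta^2/n\to c$, where $0<c<\infty$
\item Case C: $\theta^2/n\to\infty$
\end{itemize}
The method of proof changes at different points:
\begin{itemize}
\item Range I: $\theta\leq n^{2/5}$
\item Range II: $n^{2/5}<\theta\leq n^{4/5}$
\item Range III: $n^{4/5}<\theta\leq n$
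\end{itemize}

\begin{rem}
Every sequence with $\theta\leq n$ has a subsequence lying in one Case and one Range.
Hence an estimate proved along all such sequences holds uniformly for large $n$.
We use this without further comment.
\end{rem}

\section{Main results}\label{sec:main}
The results are stated in terms of
\[ x=\frac{n}{n+\theta},\qquad \lambda(t)=-\frac\theta t\log(1-x^t),\qquad v(\lambda)=e^{-\lambda}(1-e^{-\lambda}),\qquad v_q=v(\lambda(q)). \]
In a Poisson version of the model, $v_q$ is the variance of the indicator that $q$ divides the order.
Set
\[ s^2=\sum_q\Lambda(q)^2v_q,\qquad
\eps=\eps_{n,\theta}=\sum_q\frac{\Lambda(q)^2v_q}{s^2}\min\left\{1,\frac{\Lambda(q)}{s}\right\}. \]
The proofs are completed in Section \ref{sec:proofs}.

\subsection{An upper error bound}\label{ss:upper}
The first theorem places no upper restriction on $\theta$.

\begin{thm}\label{thm1}
(i) There is an absolute constant $C$ such that $\Delta\leq C\eps$ for all $n\geq2$ and $\theta\geq1$.

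(ii) Along any sequence with $\theta\geq1$, $\Delta\to0$ if and only if $\eps\to0$.
\end{thm}

\subsection{Evaluation of the decay rate}\label{ss:rate}
The upper bound can be reversed as soon as the number of prime divisors of the order is uncertain, in the following sense.

\begin{thm}\label{thm2}
There is an absolute constant $C'>0$ such that $\Delta\geq C'\eps$ for all $n\geq2$ and $\theta\geq1$ satisfying $\sum_pv_p\geq1$.
\end{thm}

Evaluating $\eps$ gives the decay rate.

\begin{cor}\label{cor}
As $n\to\infty$, uniformly for $1\leq\theta\leq n/(\log n)^{21/19}$,
\begin{equation}\label{rate}
\Delta\asymp\frac{1}{\log(2+n/\theta^2)}\sqrt{\frac{\log(n/\theta)}{\min(\theta,n/\theta)}}.
\end{equation}
In this range, therefore,
\[ \Delta\asymp\begin{cases}
\sqrt{\log n}\big/\{\sqrt\theta\,\log(n/\theta^2)\} & {\rm(Case\ A)},\\
n^{-1/4}\sqrt{\log n} & {\rm(Case\ B)},\\
\sqrt{(\theta/n)\log(n/\theta)} & {\rm(Case\ C)}.
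\end{cases} \]
\end{cor}

In a slightly smaller range, the standardization in the limit theorem can be made explicit.
Put
\[ \mu_1=\sum_q\Lambda(q)(1-e^{-\lambda(q)}),\qquad \ell(u)=-\frac{\log(1-e^{-u})}{u},\qquad \log_+=\max(\log,0). \]

\begin{thm}\label{thm3}
If $1\leq\theta\leq n/(\log n)^{3/2}$, then $\mu_0=\mu_1+o(\sigma_0)$ and
\[ \sigma_0^2\sim\begin{cases}
\dfrac\theta6\left\{\log^2\left(\dfrac n{\theta^2}\right)\log(n\theta)+\log_+^3\left(\dfrac n{\theta^3}\right)\right\} & {\rm(Case\ A)},\\[3mm]
\dfrac n\theta\log\left(\dfrac n\theta\right)\displaystyle\int_0^\infty v(c\,\ell(u))\,du & {\rm(Case\ B)},\\[3mm]
(\log2)\,\dfrac n\theta\log\left(\dfrac{n\log n}\theta\right) & {\rm(Case\ C)}.
\end{cases} \]
\end{thm}

\begin{rem}
For fixed $\theta$, these formulas give the classical variance $(\theta/3)\log^3n$ and the rate $1/\sqrt{\log n}$.
The term $\log_+^3(n/\theta^3)$ comes from cycle lengths with two large prime factors, and it produces a further transition at $\theta=n^{1/3}$.
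\end{rem}

\subsection{Relation to gaps between primes}\label{ss:gaps}
Unlike for $K$, asymptotic normality of $L$ is not decided by a growth condition on $\theta$.

\begin{thm}\label{thm4}
(i) If $n/\theta$ is bounded, then $\Delta$ is bounded away from zero.

(ii) For every function $g(n)\to\infty$, there is a sequence of pairs $(n,\theta)$ with $\theta\geq n/g(n)$ along which $\Delta\to0$.

(iii) There is a sequence of pairs with $\theta\sim n/\log\log n$ along which $\Delta$ is bounded away from zero.

(iv) For each $\beta_0\geq1$, the following are equivalent.
\begin{itemize}
\item[(a)] For every $\beta>\beta_0$, $\Delta\to0$ uniformly for $1\leq\theta\leq n/(\log\log n)^\beta$.
\item[(b)] For every $\beta>\beta_0$, $p_{k+1}-p_k=O((\log p_k)^\beta)$.
\end{itemize}
\end{thm}

\begin{rem}
Statement (b) with $\beta_0=2$ is the weak form of Cram\'er's conjecture.
Part (iv) asserts only the equivalence.
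No unproved hypothesis is used in this paper.
\end{rem}

\section{Some preliminary results}
\subsection{Representations by Bernoulli and Poisson sequences}\label{ss:rep}
We use three standard facts about the numbers $C_j^{(n)}$ of cycles of length $j$; see \cite{ABT}.

The first is the Feller coupling.
Let $\xi_1,\xi_2,\ldots$ be independent Bernoulli variables with means $\alpha_i=\theta/(\theta+i-1)$ and variances $\nu_i=\alpha_i(1-\alpha_i)$.
The distances between consecutive ones in the string $\xi_1\cdots\xi_n1$ have the law of the cycle lengths.
We call the corresponding intervals cycles.

The second is the conditioning relation.
Let $Z_j$ be independent Poisson variables with means $m_j=\theta x^j/j$, and put $T=\sum_jjZ_j$.
Given $T=k$, the sequence $(Z_j)$ has the law of $(C_j^{(k)})$.
Note that $\sum_{q\mid j}m_j=\lambda(q)$.
Define $N$ by $x=e^{-1/N}$, so that $n/\theta\leq N\leq n/\theta+1$.
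The variable $T$ is negative binomial with mean $n$ and variance $b^2=n(n+\theta)/\theta$.
For $\theta\leq n$, Stirling's formula gives
\begin{equation}\label{local}
\PP(T=n)\asymp1/b,\qquad b^2\asymp\theta N^2.
\end{equation}

The third is the formula for falling factorial moments.
With $k=\sum_jjr_j$,
\begin{equation}\label{fact}
\E\Big[\prod_j(C_j^{(n)})_{[r_j]}\Big]=\I\{k\leq n\}\prod_{i=0}^{k-1}\frac{n-i}{n-i+\theta-1}\prod_j\Big(\frac\theta j\Big)^{r_j}.
\end{equation}

\subsection{Evaluations for sums over primes}
Let $y>0$ be the solution of $\lambda(y)=1$.

\begin{lem}\label{lem:basic}
It holds that $v_q\leq e^{-|q-y|/N}$ and
\begin{equation}\label{epslow}
\eps\geq\frac12\min\Big\{1,\Big(2\sum_qv_q\Big)^{-1/2}\Big\}\geq\frac1{4\sqrt{N+1}}.
\end{equation}
If $\theta\leq n$ and $n$ is large, then $y\leq N\log n$.
\end{lem}

\begin{proof}
The function $e^{t/N}\lambda(t)$ is decreasing and $v(\lambda)\leq\min(\lambda,1/\lambda)$.
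This gives the first claim, and hence $\sum_qv_q\leq2/(1-x)\leq2(N+1)$.
The terms with $\Lambda(q)^2<s^2/(2\sum v_q)$ contribute at most half of $s^2$, so \eqref{epslow} follows.
Finally, $\lambda(N\log n)\leq\theta/\{(n-1)N\log n\}\leq1$.
\end{proof}

The third central moment of a Bernoulli variable with mean $1-e^{-\lambda}$ is $w(\lambda)=v(\lambda)(2e^{-\lambda}-1)$.
For $r\in\{2,3\}$ and $g\in\{v,w\}$, put $S_r(g)=\sum_p(\log p)^rg(\lambda(p))$.

\begin{lem}\label{lem:sums}
Assume $\theta\leq n/(\log n)^{3/2}$.

(i) It holds that
\[ S_r(g)\sim\begin{cases}
\theta\int_{\log\theta}^{\log N}u^{r-1}(\log N-u)\,du & {\rm(Case\ A)},\\
N(\log N)^{r-1}\int_0^\infty g(c\,\ell(u))\,du & {\rm(Case\ B)},\\
N(\log y)^{r-1}\int_0^\infty g(\lambda)\,d\lambda/\lambda & {\rm(Case\ C)},
\end{cases} \]
and all these integrals are positive.
The prime powers that are not primes contribute $o(S_r(v))$ to $\sum_q\Lambda(q)^rv_q$.

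(ii) Each of $\eps$, $S_3(w)/s^3$ and $(\log N)/s$ has the order of the right side of \eqref{rate}, which tends to zero.
\end{lem}

\begin{proof}
(i) The arguments below apply equally to the sums over all prime powers with weights $\Lambda(q)^r$.
This yields the last assertion.

In Case A, put $d=\log(N/\theta)\to\infty$.
The claimed main term has order $\theta d^2(\log N)^{r-1}$.
By Chebyshev's bound, the ranges $q\leq\theta d^{3/2}$ and $q>N$ contribute $O(\theta d^{3/2}(\log N)^{r-1})$; in the latter we use $\lambda(q)\lesssim\theta e^{-q/N}/q$.
In between,
\[ \lambda(q)=(\theta/q)\{\log(N/q)+O(1)\}=O(d^{-1/2}), \]
so $g(\lambda(q))\sim\lambda(q)$ uniformly.
Mertens' estimate and partial summation give the stated integral, with relative error $o(1)$.

In Case B, $\lambda(Nu)\to c\,\ell(u)$ locally uniformly and $|g(\lambda(Nu))|\lesssim e^{-u}$.
The formula follows from the prime number theorem, with Chebyshev's bound for small and large $u$.

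In Case C, $y/N\to\infty$, and $\lambda(y+Nh)\to e^{-h}$ locally uniformly in $h$.
Lemma \ref{lem:basic} gives $y\leq N^{5/3}$.
Thus Lemma \ref{lem:primes}(i) applies to intervals near $y$ whose length is a fixed multiple of $N$.
It remains to control large $|h|$, where $|g|\leq e^{-|h|}$.
By Lemma \ref{lem:primes}(iii) and $\sqrt y=o(N)$, the sum of $\Lambda(q)$ over any subinterval of $[0,2y]$ of length $N$ is $O(N)$.
By Chebyshev's bound, the range $q>2y$ contributes $O(ye^{-y/N}(\log y)^{r-1})=o(N(\log y)^{r-1})$.
The formula follows.

Frullani's integral gives
\[ \int_0^\infty v(\lambda)\frac{d\lambda}\lambda=\log2,\qquad \int_0^\infty w(\lambda)\frac{d\lambda}\lambda=\log\frac98. \]
Only the sign for $g=w$ in Case B is left.
The function $\ell(u)=\sum_ke^{-ku}/(ku)$ is decreasing and log-convex, so $\chi=-\ell/\ell'$ is positive and increasing.
If $c\,\ell(u_0)=\log2$, then $w(c\,\ell(u))$ has the sign of $u-u_0$.
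Hence
\[ \int_0^\infty w(c\,\ell(u))\,du\geq\chi(u_0)\int_0^\infty w(c\,\ell(u))\frac{du}{\chi(u)}=\chi(u_0)\log\frac98>0. \]

(ii) By (i), $s^2\asymp\theta d^2\log N$ in Case A and $s^2\asymp N\log N$ in Cases B and C.
This evaluates $(\log N)/s$.
Also $S_3(v)\asymp S_3(w)\asymp s^2\log N$.
Since $s/\log N\to\infty$, Lemma \ref{lem:basic} shows that the terms with $\Lambda(q)>s$ are negligible.
Therefore $\eps\sim S_3(v)/s^3$.
\end{proof}

\subsection{Evaluations in Range I}
Put $M=\theta\log n$ and $n'=n^3$.
We regard random variables as functions of $\xi_2,\ldots,\xi_{n'}$, and note that $\sum_{i\leq n'}\alpha_i\lesssim M$.
Let $D_iG$ be the value of $G$ at $\xi_i=1$ minus its value at $\xi_i=0$, and put $H_k(G)=\sum_i\nu_i|D_iD_kG|$.
Call $G$ \emph{admissible} if
\begin{equation}\label{adm}
\max_i\|D_iG\|_\infty\lesssim1,\qquad\sum_k\nu_k\E[H_k(G)^2]\lesssim M,
\end{equation}
and call $R$ \emph{negligible} if
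\begin{equation}\label{negl}
\sum_i\nu_i\E|D_iR|=o(M),\qquad\sum_k\nu_k\E[H_k(R)]=o(M).
\end{equation}
Lemma \ref{lem:stein} turns these properties into two-sided error bounds.
We compare $L$ with
\[ A=\sum_{j\leq N}a(j)C_j^{(n')},\qquad a(j)=\sum_{q\mid j,\ q>M}\Lambda(q). \]

\begin{lem}\label{lem:diff}
In Range I, $L/\log n$ and $A/\log n$ are admissible, and $R=(L-A)/\log n$ is negligible.
\end{lem}

\begin{proof}
\emph{Step 1: local terms.}
Call $i$ and $k$ \emph{separated} if $\xi_j=1$ for some $j$ strictly between them.
Let $\Theta_i$ be the sum of $\alpha_k$ over the indices $k$ not separated from $i$.
The run of zeros on either side of a given index has $\alpha$-mass larger than $t$ with probability at most $e^{-t}$.
Hence $\E[\Theta_i^2]\lesssim1$.

Changing $\xi_i$ from 0 to 1 cuts one cycle into two.
Thus $|D_iA|\leq3\log n$, and $D_iD_kA=0$ when $i$ and $k$ are separated.
So $H_k(A)\leq6\Theta_k\log n$, and $A/\log n$ is admissible.

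Let $U_q$ be the number of cycles $\gamma$ of $\xi_1\cdots\xi_n1$ whose length $|\gamma|$ is divisible by $q$.
If the cut at $i\leq n$ produces lengths $j$ and $j'$, then
\[ D_iU_q=\I\{q\mid j\}+\I\{q\mid j'\}-\I\{q\mid j+j'\}\in\{-1,0,1\}. \]
Consequently,
\begin{equation}\label{three}
|D_iL|\leq\sum_q\Lambda(q)|D_iU_q|\leq3\log n.
\end{equation}

For a cycle $\gamma$ of this string, let $\omega_\gamma$ be 3 plus the $\alpha$-mass of the interiors of $\gamma$ and its neighbors.
The bound on runs of zeros gives $\E\sum_\gamma\omega_\gamma^3\lesssim M$.
Write
\[ \mathcal M[f]=\sum_q\Lambda(q)\,\E\sum_{\gamma:\ q\mid|\gamma|}f(q,\gamma),\qquad
\mathcal X=\{q\leq M,\ U_q\leq2\}\cup\{q>M,\ U_q\geq2\}. \]
Since $\sum_{q\mid j}\Lambda(q)=\log j$, we have $\mathcal M[\omega^3]\lesssim M\log n$.
By \eqref{fact}, $\E[U_q(U_q-1)]\lesssim(M/q)^2$, and so
\[ \mathcal M[\I_{\mathcal X}]\lesssim\sum_{q\leq M}\Lambda(q)+M^2\sum_{q>M}\frac{\Lambda(q)}{q^2}\lesssim M. \]
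H\"older's inequality now gives
\begin{equation}\label{holder}
\mathcal M[\omega^3]\lesssim M\log n,\qquad\mathcal M[\omega^2\I_{\mathcal X}]\lesssim M(\log n)^{2/3}.
\end{equation}

\emph{Step 2: switching.}
Fix $q$.
Call $i$ \emph{raised} if $D_iU_q\neq0$ and $\xi_i$ takes the value that makes $U_q$ larger.
Put $\rho_i=1$ if $\xi_i=1$ and $\rho_i=\alpha_i$ if $\xi_i=0$.
A raised one is an endpoint, and a raised zero is an interior point, of a cycle with length divisible by $q$.
Therefore
\begin{equation}\label{raised}
\sum_i\rho_i\I\{i\text{ raised}\}\leq\sum_{\gamma:\ q\mid|\gamma|}\omega_\gamma.
\end{equation}
Let $\mathcal S$ be a set of indices.
Suppose that $\Psi\geq0$ does not depend on $(\xi_i)_{i\in\mathcal S}$, and vanishes unless these indices are pairwise separated and all have $D_iU_q\neq0$.
Then
\begin{equation}\label{switch}
\Big(\prod_{i\in\mathcal S}\nu_i\Big)\E[\Psi]\leq\E\Big[\Psi\prod_{i\in\mathcal S}\rho_i\I\{i\text{ raised}\}\Big].
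\end{equation}
Indeed, on $\{\Psi>0\}$ the other variables determine the raising value of each $\xi_i$.
The conditional mean of $\rho_i\I\{i\text{ raised}\}$ is then $\alpha_i$ or $\nu_i$, independently over $i\in\mathcal S$.

\emph{Step 3: admissibility of $L/\log n$.}
Let $B_{ikq}$ be the event that $i$ and $k$ are separated, $D_iU_q\neq0$, $D_kU_q\neq0$, and $U_q=0$ for some choice of $(\xi_i,\xi_k)$.
For separated indices, $D_iD_k\I\{U_q>0\}$ vanishes outside $B_{ikq}$.
Hence
\[ H_k(L)\leq6\Theta_k\log n+2H'_k,\qquad H_k'=\sum_q\Lambda(q)\sum_i\nu_i\I_{B_{ikq}}. \]
By \eqref{three} and the Cauchy--Schwarz inequality,
\[ \sum_k\nu_k\E[H_k'^2]\leq3\log n\sum_q\Lambda(q)\sum_{i,i',k\leq n}\nu_i\nu_{i'}\nu_k\PP(B_{ikq}\cap B_{i'kq}). \]

Suppose first that $i$ and $i'$ are separated.
Enlarge the event by requiring $U_q=0$ only for some choice of $(\xi_i,\xi_{i'},\xi_k)$, and apply \eqref{switch} to the three indices.
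When all are raised, $U_q=3$.
By \eqref{raised}, this part of the inner sum is at most $\E[(\sum\omega_\gamma)^3\I\{U_q=3\}]\leq9\E\sum\omega_\gamma^3$, with sums over $q\mid|\gamma|$.

For the remaining part, drop $B_{i'kq}$ and let $\Psi$ be $\I_{B_{ikq}}$ times the sum of $\nu_{i'}$ over the indices $i'\leq n$ not separated from $i$.
This sum is at most $\omega_\gamma$ if $i$ is an endpoint or an interior point of $\gamma$.
Thus \eqref{switch} for $\{i,k\}$ gives the bound $\E[(\sum\omega_\gamma^2)(\sum\omega_\gamma)\I\{U_q=2\}]\leq2\E\sum\omega_\gamma^3$.
By \eqref{holder}, $\sum_k\nu_k\E[H_k'^2]\lesssim M\log^2n$, as required.
The same switching of two indices shows that
\begin{equation}\label{Hprime}
\sum_k\nu_k\E[H_k']\leq2\mathcal M[\omega^2\I\{U_q=2\}]=o(M\log n).
\end{equation}

\emph{Step 4: negligibility.}
Put $A_1=\sum_ja(j)C_j^{(n)}=\sum_{q>M}\Lambda(q)U_q$.
Then
\[ L-A_1=\sum_{q\leq M}\Lambda(q)\I\{U_q>0\}-\sum_{q>M}\Lambda(q)(U_q-1)_+. \]
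If $D_i$ of the $q$th term is nonzero and $i$ is raised, then $\mathcal X$ occurs.
By \eqref{holder}--\eqref{switch},
\[ \sum_i\nu_i\E|D_i(L-A_1)|\leq\mathcal M[\omega\I_{\mathcal X}]=o(M\log n). \]

Next, $|D_i(A_1-A)|\leq6\log n$.
For $i\leq n/\log n$, this difference vanishes if there is a one within distance $N/2$ on each side of $i$.
That fails with probability at most $2\{1+\log n/(5\theta)\}^{-\theta}\lesssim1/\log n$.
For $n\log n\leq i<n'-N$, it vanishes if no other one lies within distance $N$ of $i$.
That fails with probability $O(N\theta/i)=O(1/\log n)$.
The remaining indices have $\alpha$-mass $O(\theta\log\log n)=o(M)$.
This proves the first half of \eqref{negl}.

For the second half, separated pairs are covered by \eqref{Hprime}.
For the other pairs, bound $|D_iD_kR|$ by the sum of the values of $|D_iR|$ at $\xi_k=0$ and $\xi_k=1$.
Their total contribution is at most
\[ \sum_i\nu_i\E\Big[|D_iR|\sum_{k\neq i}\rho_k\I\{i,k\text{ not separated}\}\Big]\leq\sum_i\nu_i\E[|D_iR|(2+\Theta_i)]. \]
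Since $D_iR$ is bounded, this is $o(M)$ by the first half and the Cauchy--Schwarz inequality.
\end{proof}

\begin{prop}\label{prop1}
In Range I, $\Delta\asymp\eps$ and the conclusions of Theorem \ref{thm3} hold.
\end{prop}

\begin{proof}
By \eqref{fact} with $n'$ in place of $n$, the first three moments of $A$ agree, up to a factor $1+O(n^{-2})$, with those obtained from independent Poisson counts with means $\theta/j$.
These moments are $O((M\log n)^3)=o(n^2)$.
Hence the cumulants of $A$ satisfy
\[ \kappa_r(A)=\theta\sum_{j\leq N}\frac{a(j)^r}j+o(1)\qquad(r=2,3). \]
Expand $a(j)^2$ as a sum over pairs $(q,q')$, and use $\sum_{j\leq N,\,k\mid j}1/j=\{\log(N/k)+O(1)\}/k$ for $k\leq N$.
Pairs of powers of the same prime $p$, other than $(p,p)$, contribute $O(\log n)$.
Mertens' estimate gives
\begin{align*}
\sum_{j\leq N}\frac{a(j)^2}j
&=\int_{\log M}^{\log N}u(\log N-u)\,du+\iint_{u,u'>\log M}(\log N-u-u')_+\,du\,du'+O(\log^2n)\\
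&=\frac16\left\{\log^2\Big(\frac n{\theta^2}\Big)\log(n\theta)+\log_+^3\Big(\frac n{\theta^3}\Big)\right\}+o(\log^3n).
\end{align*}
Thus $\var(A)\asymp M\log^2n$.
Since $a\geq0$, H\"older's inequality gives $\kappa_3(A)\gtrsim M\log^3n$.
Lemmas \ref{lem:diff} and \ref{lem:stein}(ii) yield $\sigma_0^2\sim\var(A)$ and $\kappa_3(L)\gtrsim M\log^3n$.
Lemma \ref{lem:stein}(i) then gives $\Delta\asymp M^{-1/2}$, and $M^{-1/2}\asymp\eps$ by Lemma \ref{lem:sums}.

For the mean, let $L_k$ be the log-order defined by $\xi_1\cdots\xi_k1$, and take $T$ independent of $(\xi_i)$.
Then $\mu_1=\E[L_T]$, and $|L_k-L_{k'}|\leq(1+\sum_{k<i\leq k'}\xi_i)\log k'$ for $k<k'$.
Put $f(k)=\sum_{i\leq k}\alpha_i$.
The positive part of $f(T)-f(n)$ has $L^2$ norm at most $\theta b/n\lesssim\sqrt\theta$.
Also $\E f(T)=\sum_jm_j=\theta\log(1+n/\theta)=f(n)+O(1)$, so the negative part has mean $O(\sqrt\theta)$.
Using the Cauchy--Schwarz inequality on $\{T>n\}$, we obtain $|\mu_1-\mu_0|\lesssim\sqrt\theta\log n=o(\sigma_0)$.
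\end{proof}

\subsection{Independent blocks in Ranges II and III}
We now use the Poisson model, in which $L$ is the log-order defined by $(Z_j)$.
Put $J=20N\log n$.
In Range II, let $z=\min(\theta,N)/(50\log n)$.
In Range III, let $z$ solve $\theta x^z/z=20\log n$; then $\frac12N\log n\leq z\leq y\leq N\log n$.
In both ranges, for large $n$,
\[ \lambda(z)\geq20\log n,\qquad z^2>J. \]
For $z<q\leq J$, let $I_q$ indicate that $Z_j>0$ for some multiple $j\leq J$ of $q$.
Put $v_q^*=\var(I_q)$ for these $q$ and $v_q^*=0$ for the others.
Define
\[ X_p=\log p\sum_{k:\ z<p^k\leq J}I_{p^k},\qquad L^*=\sum_{q\leq z}\Lambda(q)+\sum_pX_p,\qquad s_*^2=\var(L^*), \]
and $Y_p=(X_p-\E X_p)/s_*$, $Y=\sum_pY_p$.

Let $\mathcal J_p$ be the set of $j\leq J$ divisible by a power of $p$ exceeding $z$.
These sets are disjoint because $z^2>J$.
Let $\mathcal J_0$ consist of all other positive integers, and put $T_p=\sum_{j\in\mathcal J_p}jZ_j$ and $T_0=\sum_{j\in\mathcal J_0}jZ_j$.
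The pairs $(X_p,T_p)$ and the variable $T_0$ are independent.

\begin{lem}\label{lem:blocks}
In Ranges II and III, the following hold.

(i) Given $T=n$, the laws, means and variances of $L$ and $L^*$ differ by $O(n^{-16})$.
Moreover, $\E L^*=\mu_1+O(n^{-17})$, and $\sum_q\Lambda(q)^r|v_q-v_q^*|=O(n^{-17})$ for $0\leq r\leq3$.

(ii) It holds that $0\leq X_p\leq\log J$, $\var(X_p)\geq\log^2p\sum_kv_{p^k}^*$, and
\[ \E|X_p-\E X_p|^r\lesssim(\log p)^r\max_kv_{p^k}^*\qquad(r=2,3). \]
In particular, $s_*\asymp s$ if $s\geq1/4$.

(iii) If $\theta\leq n/(\log n)^{3/2}$, then $s_*^2\sim S_2(v)$, $\max_p|Y_p|\lesssim\eps$ and $\sum_p\E[Y_p^3]\asymp\eps$.

(iv) For some constant $c_0>0$ and all $|u|\leq\pi$, $|\E e^{iuT_0}|\leq\exp\{-c_0\theta\min(1,N^2u^2)\}$.
\end{lem}

\begin{proof}
(i) We have $\sum_{j>J}m_j\leq2n^{-19}$, and $e^{-\lambda(q)}\leq n^{-20}$ for $q\leq z$.
Thus $\PP(L\neq L^*\mid T=n)\lesssim n^{-18}$ by \eqref{local}, and both variables are $O(n)$ on $\{T=n\}$.
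The other claims follow from the same two bounds and $\lambda(q)\leq n^{-19}e^{-(q-J)/N}$ for $q>J$.

(ii) The indicators $I_{p^k}$ are nested, hence positively correlated.
This gives the lower bound on the variance.
Write $v_{p^k}^*=v(\lambda_k)$ with $\lambda_k=\sum_{j\leq J,\,p^k\mid j}m_j$.
Termwise comparison gives $\lambda_{k+1}\leq\lambda_k/2$.
As $v(\lambda)\asymp\lambda$ for $\lambda\leq1$ and $v(\lambda)\asymp e^{-\lambda}$ for $\lambda\geq1$, we get $\sum_k(v_{p^k}^*)^{1/r}\lesssim\max_k(v_{p^k}^*)^{1/r}$.
Minkowski's inequality gives the moment bound.

(iii) For $z<p\leq J$ we have $X_p=I_p\log p$, while the blocks with $p\leq z$ involve only higher powers.
Apply (i), (ii) and Lemma \ref{lem:sums}, noting that $\log J\asymp\log N$.

(iv) The modulus equals $\exp\{-\sum_{j\in\mathcal J_0}m_j(1-\cos ju)\}$.
For bounded $N$, the term $j=1$ suffices.
For large $N$, the set $\mathcal B=\mathcal J_0\cap[1,N]$ has at least $0.55N$ elements.
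This is clear in Range III.
In Range II, $z\geq N^{2/3-o(1)}$, so $\sum_{z<q\leq N}1/q\leq\log(3/2)+o(1)<0.44$.
Hence, for each integer $1\leq h\leq N/20$, at least $N/20$ integers $j$ satisfy $j,j+h\in\mathcal B$.
Since
\begin{equation}\label{cos}
1-\cos(a\pm a')\leq2(1-\cos a)+2(1-\cos a'),
\end{equation}
we obtain $\sum_{j\in\mathcal B}(1-\cos ju)\geq N(1-\cos hu)/80$.
Choose $h=\lfloor\min(N/20,\pi/|u|)\rfloor$, and use $m_j\geq\theta/(eN)$ on $\mathcal B$.
\end{proof}

\subsection{Evaluations in Range II}
The effect of conditioning on the variance cannot be ignored at the accuracy that we need.
We compute it by the classical method of Fourier inversion in the conditioning variable; see, e.g., \cite{Ho}.

\begin{prop}\label{prop2}
In Range II, $\Delta\asymp\eps$, $\sigma_0\sim s_*$ and $\mu_0=\mu_1+o(\sigma_0)$.
\end{prop}

\begin{proof}
Put $Q=\min(\theta,N)\geq n^{1/5}$, and let $\tilde O$ denote a bound up to a fixed power of $\log n$.
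By Lemmas \ref{lem:sums} and \ref{lem:blocks},
\[ s_*\asymp\sqrt{Q\log n}\,\log(2+n/\theta^2),\qquad(Q\log n)^{-1/2}\lesssim\eps=\tilde O(Q^{-1/2}). \]
Let $V$, $V_p$ and $V_0$ be $T$, $T_p$ and $T_0$, centered and divided by $b$.
We have
\[ \sum_{q\mid j}j^2m_j=\frac{\theta q}{4\sinh^2(q/2N)}\leq\frac{\theta N^2}q,\qquad\sum_jj^km_j\lesssim\theta N^k\quad(k=3,4). \]
Hence $\var(V_p)\lesssim1/z$.
The formula for the fourth moment in terms of cumulants and the Cauchy--Schwarz inequality give
\begin{equation}\label{Vmom}
\sum_p\E[V_p^4]\lesssim1/z,\qquad\sum_p\E|V_p|^3+|\E[V_0^3]|\lesssim z^{-1/2}.
\end{equation}

Put $r=\cov(Y,V)$.
We claim that $|r|\lesssim\log\log n/\sqrt{\log n}$.
If $N\leq\theta$, then
\[ r^2\leq\sum_p\var(V_p)\lesssim\sum_{z<q\leq J}\frac1q\lesssim\frac{\log\log n}{\log n}. \]
If $N>\theta$, use $0\leq\cov(I_q,T)\leq\sum_{q\mid j}jm_j\leq\theta N/q$.
It gives $|r|\lesssim\theta N\log(J/z)/(s_*b)$, which proves the claim.
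Thus $|r|^3z^{-1/2}=o(\eps)$.
By H\"older's inequality, \eqref{Vmom} and Lemma \ref{lem:blocks}(iii),
\begin{equation}\label{skew}
\kappa:=\kappa_3(Y-rV)=\sum_p\E[Y_p^3]+o(\eps)\asymp\eps.
\end{equation}

Let $|{\rm Re}\,\zeta|\leq1$, $|{\rm Im}\,\zeta|\leq\log^2n$, and let $u$ be real with $|u|\leq\log n$.
The variable $\eta_p=\zeta Y_p+iuV_p$ has bounded real part, and $\sum_p\E|\eta_p|^4=\tilde O(1/Q)$.
Therefore $\log\E e^{\eta_p}=\E[\eta_p^2]/2+\E[\eta_p^3]/6+O(\E|\eta_p|^4)$.
The compound Poisson variable $iuV_0$ has the same expansion, with remainder $O(u^4/\theta)$.
Multiplying, we get
\begin{equation}\label{joint}
\E e^{\zeta Y+iuV}=e^{\zeta^2/2+ir\zeta u-u^2/2}\{1+P_3(\zeta,iu)+\tilde O(1/Q)\},
\end{equation}
where $P_3(a,a')=\kappa_3(aY+a'V)/6$ is a cubic form with real coefficients $\tilde O(Q^{-1/2})$.

Now use
\[ \E[e^{\zeta Y}\I\{T=n\}]=\frac1{2\pi b}\int_{-\pi b}^{\pi b}\E e^{\zeta Y+iuV}\,du. \]
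For $|u|>\log n$, the integrand is bounded by $|\E e^{iuV_0}|\,\E e^{({\rm Re}\,\zeta)Y}$.
By Lemma \ref{lem:blocks}(iv) and \eqref{joint}, this is smaller than every power of $1/n$.
Integrate \eqref{joint}, complete the square by setting $u=ir\zeta+u'$, and note that odd powers of $u'$ integrate to zero.
Dividing by the value at $\zeta=0$ yields
\begin{equation}\label{cond}
\E[e^{\zeta Y}\mid T=n]=e^{(1-r^2)\zeta^2/2}\Big(1+a_1\zeta+\frac\kappa6\zeta^3\Big)+\tilde O(1/Q),
\end{equation}
with a real number $a_1=\tilde O(Q^{-1/2})$.

The remainder in \eqref{cond} is analytic and vanishes at 0.
By Cauchy's estimates, the conditional mean and variance of $Y$ are $a_1+\tilde O(1/Q)$ and $1-r^2+\tilde O(1/Q)$.
This proves the claims about $\mu_0$ and $\sigma_0$.
It also shows that the standardized conditional law of $Y$ has characteristic function
\begin{equation}\label{phi}
\varphi(t)=e^{-t^2/2}\Big\{1+\frac{\kappa(it)^3}{6(1-r^2)^{3/2}}\Big\}+\tilde O(|t|/Q)\qquad(|t|\leq\tfrac12\log^2n).
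\end{equation}

Let $|t|\leq c_1/\eps$, where the constant $c_1$ is so small that $2|tY_p|\leq\pi$ for all $p$.
Symmetrization and \eqref{cos} give $|\E e^{itY+iuV}|\leq\exp(-t^2/\pi^2+u^2/2)$.
Use this for $|u|\leq\log n$ and Lemma \ref{lem:blocks}(iv) for the other $u$.
It follows that $\varphi(t)$ is smaller than every power of $1/n$ for $\frac12\log^2n\leq|t|\leq c_1/(2\eps)$.
Esseen's smoothing inequality, \eqref{skew}, \eqref{phi} and Lemma \ref{lem:blocks}(i) now give $\Delta\lesssim\eps$.

For the lower bound, take the odd function
\[ h(a)=ae^{-a^2/2}=\frac1{\sqrt{2\pi}}\int te^{-t^2/2}\sin(ta)\,dt. \]
By \eqref{skew} and \eqref{phi}, its mean under the standardized law has modulus of order $\eps$.
Its normal mean is zero and $\int|h'|<\infty$.
Integration by parts gives $\Delta\gtrsim\eps$.
\end{proof}

\subsection{Evaluations in Range III}
Let $\Delta^*$ be the Kolmogorov distance between the unconditional law of $Y$ and $\Phi$.

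\begin{prop}\label{prop3}
In Range III, the Ewens law of $L$ and the unconditional law of $L^*$ are at total variation distance $o(\eps)$.
If $s\geq1/4$, then also
\[ \Delta=\Delta^*+o(\eps),\qquad\sigma_0\sim s_*,\qquad\mu_0=\mu_1+o(\sigma_0). \]
\end{prop}

\begin{proof}
Put $T'=\sum_pT_p$.
Conditioning on $T=n$ multiplies the law of $(Z_j)_{j\notin\mathcal J_0}$ by the density $h(T')$, where $h(k)=\PP(T_0=n-k)/\PP(T=n)$.
Fourier inversion, Lemma \ref{lem:blocks}(iv) and \eqref{local} give $|h(k+1)-h(k)|\lesssim1/b$.
Moreover, $\var(T')\leq J^2\sum_{j>z}m_j\lesssim N^3\log^3n$.
Since $\E h(T')=1$,
\[ \|h(T')-1\|_2\lesssim\eta:=\sqrt{N\log^3n/\theta}. \]
In Range III, $\eta\log n=o(N^{-1/2})=o(\eps)$ by \eqref{epslow}.
With Lemma \ref{lem:blocks}(i), this proves the first assertion.

If $s\geq1/4$, then $\E[Y^4]\leq3+\max_p\|Y_p\|_\infty^2\lesssim\log^2n$.
By the Cauchy--Schwarz inequality, conditioning changes the mean of $Y$ by $O(\eta)$ and its variance by $O(\eta\log n)$.
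Finally, $\sup_t|\Phi(at+a')-\Phi(t)|\lesssim|a-1|+|a'|$ for $a$ near 1.
\end{proof}

We record two more bounds in Range III.
Let $P$ be the number of primes in $[y-N,y+N]$.
On this interval $\lambda\asymp1$, because $\lambda(t)\asymp\theta x^t/t$ for $t\geq N$.
Since $J\asymp y$, Lemma \ref{lem:blocks}(i) gives
\begin{equation}\label{window}
s^2\gtrsim P\log^2y,\qquad\text{and}\qquad\eps\lesssim(\log y)/s\quad\text{if }s\geq1/4.
\end{equation}

\section{Proofs of the results in Section \ref{sec:main}}\label{sec:proofs}

\subsection{Proof of the result in Subsection \ref{ss:upper}}

\begin{proof}[Proof of Theorem \ref{thm1}]
(i) Suppose that $\Delta/\eps\to\infty$ along some sequence of pairs.
Then $\eps\to0$, so $s\to\infty$, and $N\to\infty$ by \eqref{epslow}.
In particular, $n\to\infty$ and eventually $\theta\leq n$.
Propositions \ref{prop1} and \ref{prop2} exclude Ranges I and II.
In Range III, Lemmas \ref{lem:classical}(i) and \ref{lem:blocks} give
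\[ \Delta^*\lesssim\sum_p\min(\E[Y_p^2],\E|Y_p|^3)\lesssim\eps. \]
By Proposition \ref{prop3}, $\Delta\lesssim\eps$, a contradiction.

(ii) By (i), it suffices to exclude a sequence with $\Delta\to0$ and $\eps$ bounded away from zero.
Along such a sequence the largest atom of $L$ tends to zero, so $n\to\infty$.

Suppose that $\theta\geq n$, and write $C_j=C_j^{(n)}$.
By \eqref{fact}, $\E C_{j+1}\leq\E C_j/2$ and $\var(C_j)\leq\E C_j$.
Hence
\[ \sum_{j:\ \E C_j\geq8}\PP(C_j=0)+\sum_{j:\ \E C_j\leq1/8}\PP(C_j>0)\leq\frac12. \]
At most six values of $j$ are omitted from these sums.
Thus $L$ has an atom of mass at least $2^{-7}$, which is impossible.

In Ranges I and II, $\eps\to0$ by Lemma \ref{lem:sums}.
So we may assume Range III.
An indicator $I_q$ differs from its likelier value with probability at most $2v_q^*$.
If $s<1/4$, then $\sum v_q\leq s^2/\log^22<1/7$, and $L^*$ has an atom of mass at least $1/2$.
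This is impossible by Proposition \ref{prop3}.
Therefore $s\geq1/4$ and $\Delta^*\to0$.

We claim that $\max_p\var(Y_p)\to0$.
Otherwise, along a subsequence and for suitable $p$, $\var(Y_p)\to a>0$, and $Y_p$ and $Y-Y_p$ converge in law.
The limits have variances at most $a$ and $1-a$, and their convolution is standard normal.
By Cram\'er's decomposition theorem, the limit of $Y_p$ is normal with variance $a$.
However, $X_p/\log p$ is integer-valued with bounded variance by Lemma \ref{lem:blocks}(ii).
So $Y_p$ has an atom of mass bounded away from zero, a contradiction.

Feller's converse to the central limit theorem now gives Lindeberg's condition for $(Y_p)$.
If $\log p\geq\delta s_*$, distinct values of $Y_p$ are at least $\delta$ apart.
Comparison with an independent copy then gives $\var(Y_p)\leq4\E[Y_p^2\I\{|Y_p|\geq\delta/2\}]$.
By Lemma \ref{lem:blocks}, $\eps\lesssim\delta+o(1)$ for every $\delta>0$.
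Hence $\eps\to0$, and the proof is complete.
\end{proof}

\subsection{Proofs of the results in Subsection \ref{ss:rate}}

\begin{proof}[Proof of Theorem \ref{thm2}]
First assume $\theta\leq n/(\log n)^{3/2}$.
In Range III, Lemmas \ref{lem:blocks}(iii) and \ref{lem:classical}(ii) give $\eps\lesssim\Delta^*+\eps^2$.
Together with Theorem \ref{thm1} and Propositions \ref{prop1}, \ref{prop2} and \ref{prop3}, this shows that
\begin{equation}\label{regular}
\Delta\asymp\eps\qquad(\theta\leq n/(\log n)^{3/2}).
\end{equation}

Now suppose that $\Delta/\eps\to0$ along a sequence with $\sum_pv_p\geq1$.
Then $\Delta\to0$, so $\eps\to0$ by Theorem \ref{thm1}, and $s,N\to\infty$.
By \eqref{regular}, we may assume $n/(\log n)^{3/2}<\theta\leq n$.
Here we have no control of the skewness.
Instead, we show that $L^*$ retains a lattice structure.

Since $y\asymp N\log n$, we have $N\lesssim y^{3/5}$.
Let $\mathcal W=[y-y^{0.65},y+y^{0.65}]$.
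By Lemma \ref{lem:basic}, $\sum_{q\notin\mathcal W}v_q\to0$.
Thus, outside an event of probability $o(1)$, $L^*$ equals a constant plus $\sum_{q\in\mathcal W,\,q>z}\Lambda(q)I_q$.
These indicators are independent, since $\mathcal W$ contains at most one power of each prime.
The primes in $\mathcal W$ satisfy $\sum v_p\geq1/2$, so
\[ \eps\gtrsim(\log y/s)^2\min(1,\log y/s). \]
It follows that $s/\log y\to\infty$.

For each $k\geq3$, $\mathcal W$ contains at most one perfect $k$th power, because $0.65<2/3$.
In particular, it cannot contain both a fourth power of a prime and an eighth power of a prime.
Choose $m\in\{2,4\}$ such that no $p^{2m}$ lies in $\mathcal W$, and put $t=2\pi m/\log y$.
For $q=p^k\in\mathcal W$ with $q>z$,
\[ |\E e^{it\Lambda(q)I_q}|^2=1-4v_q^*\sin^2\Big(\frac{\pi m}k\frac{\log q}{\log y}\Big). \]
For $k\leq2$, the number $m/k$ is an integer.
The subtracted terms therefore sum to
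\[ O\Big(\sum_{q\in\mathcal W}v_q^*\frac{(q-y)^2}{y^2}\Big)=O(N^3/y^2)+o(1)=o(1). \]
Each $k\geq3$ occurs at most once, and its factor has modulus at least $|\cos\{\pi m(1+o(1))/k\}|$, uniformly in $k$.
The product of $|\cos(\pi m/k)|$ over $k\geq3$, $k\neq2m$, is positive.
Hence $|\E e^{i\tau Y}|\geq c_2>0$, where $\tau=ts_*\asymp s/\log y\to\infty$.

Take $h(a)=\exp(i\tau a-c_2a^2/2)$.
Since $\E[Y^2]=1$, we have $|\E h(Y)|\geq c_2/2$.
The normal mean of $h$ tends to zero, and $\int|h'|\lesssim\tau$.
Thus $\Delta^*\gtrsim1/\tau\gtrsim\eps$ by \eqref{window}.
Proposition \ref{prop3} gives $\Delta\gtrsim\eps$, a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
For $\theta\leq n/(\log n)^{3/2}$, use \eqref{regular} and Lemma \ref{lem:sums}(ii).
In the remaining range, $y^{21/40}\leq N\leq y$.
Lemma \ref{lem:primes}(ii) gives $P\gtrsim N/\log N$, so $\sum_pv_p\to\infty$.
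Lemmas \ref{lem:primes}(iii) and \ref{lem:basic} give $\sum_pv_p\lesssim N/\log N$.
There are only $O(\sqrt y)=o(N/\log N)$ higher prime powers up to $J$.
Hence $s^2\asymp N\log N$.
Consequently $\eps\asymp\sqrt{(\log N)/N}$, where the upper bound is \eqref{window} and the lower bound comes from the $P$ primes near $y$.
Theorems \ref{thm1} and \ref{thm2} finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
Range I is covered by Proposition \ref{prop1}.
In Ranges II and III, Propositions \ref{prop2} and \ref{prop3} and Lemma \ref{lem:blocks}(iii) give the assertion on $\mu_0$, together with $\sigma_0^2\sim S_2(v)$.
Apply Lemma \ref{lem:sums}(i).
In Case A, the integral there equals $\frac16\log^2(N/\theta)\log(N\theta^2)$, and $\log_+(n/\theta^3)=0$.
In Case C, $\log y\sim\log(N\log n)$ in both ranges.
\end{proof}

\subsection{Proof of the result in Subsection \ref{ss:gaps}}

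\begin{proof}[Proof of Theorem \ref{thm4}]
Part (i) follows from \eqref{epslow} and Theorem \ref{thm1}(ii).

For the other parts, we place $y$ near a prescribed point.
Let $y_0\to\infty$ and $2\leq N=y_0^{o(1)}$ be given, and put $\theta=n(e^{1/N}-1)$.
Then $\lambda(y_0)$ is $n$ times a number of order $e^{-y_0/N}/(Ny_0)$ that does not depend on $n$.
Choose the least $n$ for which $\lambda(y_0)\geq1$.
Then $\lambda(y_0)\leq2$, the pair $(n,\theta)$ lies in Range III, and
\begin{equation}\label{place}
y_0\leq y\leq y_0+N,\qquad v_q\leq e^{1-|q-y_0|/N},\qquad\log\log n\sim\log y_0.
\end{equation}

(ii) By Lemma \ref{lem:primes}(iv), for each $k$ there is an $N\geq2$ such that $[y_0,y_0+N]$ contains $k$ primes for arbitrarily large $y_0$.
Take $y_0\geq e^N$ so large that $g(n)\geq N\geq n/\theta$.
By \eqref{window}, $\eps\lesssim k^{-1/2}$.
Let $k\to\infty$ and apply Theorem \ref{thm1}.

(iii) Let $a\to\infty$ and $N=\log a$.
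There are $O(a/\log a)$ prime powers up to $3a$.
So the average of $\sum_qe^{-|q-y_0|/N}$ over $y_0\in[a,2a]$ is bounded.
For a suitable $y_0$, \eqref{place} gives $\sum_qv_q=O(1)$ and $n/\theta\sim\log\log n$.
Apply \eqref{epslow} and Theorem \ref{thm1}(ii).

(iv) Assume (b), and let $\theta\leq n/(\log\log n)^\beta$ with $\beta>\beta_0$.
By Corollary \ref{cor}, we may assume $\theta>n/(\log n)^{3/2}$.
Then $\log y\asymp\log\log n$ and $N\gtrsim(\log y)^\beta$.
Using (b) with an exponent between $\beta_0$ and $\beta$, we get $P\to\infty$.
Thus $\Delta\to0$ by \eqref{window} and Theorem \ref{thm1}.

Conversely, suppose that (b) fails.
Then there are $\beta>\beta_0$ and $\delta>0$ such that $(a,a+(\log a)^{\beta+3\delta})$ contains no prime for arbitrarily large $a$.
By Lemma \ref{lem:primes}(v), this interval contains at most $(\log a)^{o(1)}$ prime powers.
Hence it contains a point $y_0$ at distance at least $(\log y_0)^{\beta+2\delta}$ from every prime power.
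Take $N=(\log y_0)^{\beta+\delta}$.
By \eqref{place}, $\theta\leq n/(\log\log n)^\beta$ eventually, and
\[ \sum_qv_q\lesssim N\exp\{-(\log y_0)^\delta\}\to0. \]
By \eqref{epslow} and Theorem \ref{thm1}(ii), (a) fails.
\end{proof}

\section{Concluding remarks}
We have characterized the sequences with $\theta\geq1$ for which the standardized log-order is asymptotically normal, and we have found the order of the error when $\sum_pv_p\geq1$.
When this sum is smaller than 1, the upper bound and the criterion remain valid, but we have not proved a matching lower bound.
The obstacle is a possible short interval that contains many high prime powers and no prime.
Numerical values for the constants, the case $\theta\to0$, and Edgeworth expansions for $L$ are not treated here.

\appendix
\section{Some results on primes}
Besides the prime number theorem, we use Chebyshev's bound $\sum_{q\leq t}\Lambda(q)\lesssim t$ and Mertens' estimates.
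The latter state that $\sum_{p\leq t}(\log p)/p$ and $\sum_{q\leq t}\Lambda(q)/q$ equal $\log t+O(1)$, and that $\sum_{q\leq t}1/q-\log\log t$ converges.
Let $\pi(t)$ be the number of primes up to $t$.

\begin{lem}\label{lem:primes}
(i) {\rm(Huxley \cite{Hu})} For fixed $\gamma>7/12$, $\pi(t+h)-\pi(t)\sim h/\log t$ as $t\to\infty$, uniformly for $t^\gamma\leq h\leq t$.

(ii) {\rm(Baker, Harman and Pintz \cite{BHP})} For large $t$, $\pi(t+t^{21/40})-\pi(t)\gtrsim t^{21/40}/\log t$.

(iii) {\rm(Brun--Titchmarsh)} For $t\geq0$ and $h\geq2$, $\pi(t+h)-\pi(t)\lesssim h/\log h$.

(iv) {\rm(Maynard \cite{Ma})} For every $k$, $\liminf_j(p_{j+k}-p_j)<\infty$.

(v) {\rm(Loxton \cite{Lo}, with the proof completed by Bernstein \cite{Be})} For large $t$, the interval $[t,t+\sqrt t]$ contains at most $\exp(40\sqrt{\log\log t\,\log\log\log t})$ perfect powers.
\end{lem}

\section{Tools for normal approximation}
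\subsection{Sums of independent variables}

\begin{lem}\label{lem:classical}
Let $Y_1,\ldots,Y_k$ be independent and centered with total variance 1, and let $\Delta^*$ be the Kolmogorov distance between the law of their sum and $\Phi$.
The following hold with absolute constants.

(i) {\rm(See \cite{CS})} $\Delta^*\lesssim\sum_j\E[Y_j^2\min(1,|Y_j|)]$.

(ii) {\rm(Hall and Barbour \cite{HB})} If $|Y_j|\leq1$ for all $j$, then $|\sum_j\E[Y_j^3]|\lesssim\Delta^*+\sum_j\var(Y_j)^2$.
\end{lem}

\subsection{Functions of a Bernoulli sequence}
The upper bound below belongs to the family of second-order Poincar\'e inequalities; compare \cite{Ch,KRT}.
We prove it because we need the sum defining $H_k$ to stay inside the expectation.
The smoothing step is a standard device of Stein's method; see \cite{CGS}.

\begin{lem}\label{lem:stein}
Let $M\to\infty$ and $\sum_i\nu_i\lesssim M$, and let $G$ and $G'$ satisfy \eqref{adm}.

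(i) If $\var(G)\asymp M$ and $|\kappa_3(G)|\gtrsim M$, then the Kolmogorov distance $\Delta_G$ between the standardized law of $G$ and $\Phi$ has order $M^{-1/2}$.

(ii) If $R=G-G'$ satisfies \eqref{negl}, then $\kappa_r(G)-\kappa_r(G')=o(M)$ for $r=2,3$.
\end{lem}

\begin{proof}
Let $\mathcal F_i$ be generated by $(\xi_j)_{j<i}$, and put $\Gamma_iG=\E[D_iG\mid\mathcal F_i]$.
The martingale decomposition $G-\E G=\sum_i(\xi_i-\alpha_i)\Gamma_iG$ gives, for arbitrary functions $G$ and $U$ of the sequence,
\begin{equation}\label{cov}
\cov(G,U)=\sum_i\nu_i\E[\Gamma_iG\,D_iU],\qquad\var(U)\leq\sum_i\nu_i\E[(D_iU)^2].
\end{equation}
We also have the product rule
\begin{equation}\label{prod}
D_k(UU')=UD_kU'+U'D_kU+(1-2\xi_k)D_kU\,D_kU'.
\end{equation}
Put $V(R,U)=\sum_i\nu_i\Gamma_iR\,D_iU$.
The difference $D_k\Gamma_iR$ equals $\E[D_iD_kR\mid\mathcal F_i]$ for $k<i$ and vanishes otherwise.
Hence, for any $R$ and any admissible $U$,
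\begin{equation}\label{DV}
|D_kV(R,U)|\lesssim\sum_i\nu_i|\Gamma_iR|\,|D_iD_kU|+\sum_i\nu_i\E[\,|D_iD_kR|\mid\mathcal F_i].
\end{equation}

(i) Put $\sigma^2=\var(G)$ and $W=(G-\E G)/\sigma$.
By duality, Doob's maximal inequality gives $\|\sum_i\E[a_i\mid\mathcal F_i]\|_2\leq2\|\sum_ia_i\|_2$ for nonnegative $a_i$.
Thus \eqref{DV} yields $\|D_kV(G,G)\|_2\lesssim\|H_k(G)\|_2$.
By \eqref{cov}, $V(G,G)$ has mean $\sigma^2$ and variance $O(M)$.

Choose $\delta\asymp M^{-1/2}$ such that $|D_iW|\leq\delta$.
For $f\in C^1$, apply \eqref{cov} to $U=f(W)$ and use the mean value theorem.
This gives
\begin{equation}\label{stein}
|\E[Wf(W)-f'(W)]|\lesssim\delta\|f'(W)\|_2+\E\sup_{|t|\leq\delta}|f'(W+t)-f'(W)|.
\end{equation}

Let $B\geq1$.
Let $h$ equal 1 on $(-\infty,a]$ and 0 on $[a+B\delta,\infty)$, and be linear in between.
The bounded solution of $f'(u)-uf(u)=h(u)-\int h\,d\Phi$ satisfies $|f|,|f'|\leq2$; see \cite[Lemma 2.4]{CGS}.
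By this equation, for $|t|\leq\delta$,
\[ |f'(u+t)-f'(u)|\leq2(1+|u|)\delta+B^{-1}\I\{a-\delta\leq u\leq a+(B+1)\delta\}. \]
The last event has probability at most $(B+2)\delta+2\Delta_G$ at $u=W$.
So \eqref{stein} gives
\[ \Delta_G\lesssim B\delta+\Delta_G/B, \]
with a constant independent of $B$.
Taking $B$ large and fixed proves $\Delta_G\lesssim\delta$.

For the reverse bound, let $\chi$ be smooth, equal to 1 on $[-1,1]$ and supported in $[-2,2]$.
Put $f_1(u)=u^2\chi(u/B)$ and $f_2(u)=u^2-f_1(u)$, with a new constant $B$.
Then
\[ \E[W^3]=\sum_{j=1}^2\E[Wf_j(W)-f_j'(W)]. \]
The function $uf_1(u)-f_1'(u)$ has normal mean zero and finite variation.
So the first term is at most $C_B\Delta_G$ in modulus, where $C_B$ depends only on $B$.
Uniformly in $B$, we have $|f_2'(u)|\lesssim|u|\I\{|u|>B\}$ and $|f_2''(u)|\lesssim\I\{|u|>B\}$.
By \eqref{stein}, the second term is
\[ O\big(\delta\,\|W\I\{|W|>B\}\|_2+\delta\,\PP(|W|>B-\delta)\big). \]
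Since $W$ is asymptotically standard normal and $\E[W^2]=1$, the variables $W^2$ are uniformly integrable.
Also $|\E[W^3]|\gtrsim\delta$.
For a large fixed $B$, the second term is therefore at most $|\E[W^3]|/2$ in modulus.
Hence $\Delta_G\gtrsim\delta$.

(ii) By \eqref{cov}, $\var(R)=o(M)$, while $G$ and $G'$ have variances $O(M)$.
This settles $r=2$.
By trilinearity, it remains to show that $\cov(R,UU')=o(M)$ when $U$ and $U'$ are centered versions of $G$ or $G'$.
Equations \eqref{cov} and \eqref{prod} give
\[ \cov(R,UU')=\cov(U,V(R,U'))+\cov(U',V(R,U))+O\Big(\sum_i\nu_i\E|D_iR|\Big). \]
By \eqref{cov} and \eqref{DV},
\[ |\cov(U,V(R,U'))|\lesssim\sum_i\nu_i\E[\,|\Gamma_iR|\,H_i(U')]+\sum_k\nu_k\E[H_k(R)]. \]
Since $D_iR$ is bounded, $\sum_i\nu_i\E[(\Gamma_iR)^2]=o(M)$.
The right side is thus $o(M)$ by the Cauchy--Schwarz inequality, \eqref{adm} and \eqref{negl}.
The same bound holds with $U$ and $U'$ interchanged.
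\end{proof}

\end{document}
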